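# THE NEXT TERM PINS WHAT THE SQUARE LEAVES FREE: FROM THE STANDARD REPRESENTATION TO EXACT COSETS AT SMALL INPUT SCALE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Networks trained to compose permutations are observed to contain neurons that are constant on cosets. Convergence theory, developed for the square activation, stops one step earlier: a neuron reaches a rank-one state in one representation, at a uniformly random orientation. We prove that the next Taylor term of the activation supplies the missing step in the standard representation of $S_n$, $n\ge5$. The model is a sphere-normalized two-layer network trained by gradient flow on all pairs, at a small input scale $\varepsilon$. The activation is analytic, with nonzero second derivative and nonzero third or fourth derivative at zero. GELU, SiLU and softplus qualify.

When permutations are encoded as tokens and $n$ is odd, every second-order stationary point of the small-logit objective is *exactly* a coset neuron once $\varepsilon$ is below an inverse polynomial in $n$. Almost every initialization then converges to one, and polynomially many such neurons compose all pairs correctly with high probability. For every $n\ge5$, the probability of a coset endpoint tends to one as $\varepsilon\downarrow0$. With one-hot group elements, this holds for the neurons that select the standard representation. Exact cross entropy ends arbitrarily close to coset neurons at each finite width as the output scale vanishes. With tokens and infinite width, it has the same endpoints as the small-logit flow at every output scale.

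## 1 INTRODUCTION

Suppose a neuron has selected its representation. Where inside that representation does it stop?

Experiments give a specific answer. Chughtai et al. (2023) found irreducible representations in networks trained on $S_5$ and $S_6$. Stander et al. (2024) found that the neurons of such networks are nearly constant on cosets of subgroups. Wu et al. (2025) reconciled the two descriptions: the weights are rank-one matrix coefficients whose defining vectors lie on small orbits. Theory explains the representation and the rank (He et al., 2026; Anonymous, 2026). To our knowledge, it has not explained how training from random weights reaches the small orbits.

**The square leaves three vectors free.** A neuron has input weights $a(g)$ and $b(h)$ and output weights $c(k)$. Under the square activation and small logits, a neuron that selects the standard representation converges to

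$$a(g)\propto q^\top P_g\,p,\qquad b(h)\propto p^\top P_h\,r,\qquad c(k)\propto q^\top P_k\,r. \tag{1}$$

Here $P_g$ is a permutation matrix, and $q,p,r$ are unit vectors with zero sum. Anonymous (2026) shows that these states form a nondegenerate manifold of maxima, on which the endpoint is uniformly distributed. That paper's cross-entropy theorem leaves the position along the manifold undetermined.

The position is what decides coset structure. The function $a$ is constant on the right cosets of $H$ exactly when $H$ fixes $q$. A uniform $q$ has distinct entries, so these endpoints almost surely have no such symmetry.

**The next term moves them.** GELU, SiLU and softplus each equal an affine function plus a positive quadratic term and a negative quartic term, up to order six. The affine part drops out of the small-logit objective. The quadratic part selects the representation and is invariant under rotations of $q,p,r$. The quartic part breaks this invariance while retaining the permutations. It drives a slow motion along the manifold, on the time scale $\varepsilon^{-2}$.

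**The motion ends on exact cosets.** We show that $q$ and $r$ end with exactly two distinct entries each. Three distinct entries would allow a rotation along which the slow potential is flat at a critical point. Coupling that rotation to the other directions produces an ascent direction. Divided differences keep the argument valid when entries nearly coincide and when all higher Taylor terms are restored. The conclusion is therefore an exact symmetry at positive $\varepsilon$.

Section 3 states the results for the small-logit flow and identifies the subgroups. Sections 4 and 5 treat exact cross entropy (CE). The appendices contain the proofs.

## 2 The model and the class of coset neurons

Let $G=S_n$ with $n\ge5$, and put $d=n-1$. Let $Q$ be the orthogonal projection of $\mathbb R^n$ onto $V=\mathbf 1^\perp$, and let $\mathbb S$ be the unit sphere of $V$. Functions on $G$ carry the norm $\|a\|^2=\mathbb E_g\,a(g)^2$. A neuron is a triple $\theta=(a,b,c)$, and the width-$M$ network has logits

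$$z_k(g,h)=\frac sM\sum_{m=1}^M c_m(k)\,\sigma\big(\varepsilon(a_m(g)+b_m(h))\big),\qquad \|a_m\|^2+\|b_m\|^2=2,\quad\|c_m\|=1. \tag{2}$$

The input scale is $\varepsilon$ and the output scale is $s$. Neurons are initialized independently and uniformly. Gradients use the round metrics, with any fixed weight $\omega>0$ on the input sphere. The loss $L$ is averaged over all pairs $(g,h)$.

**Two encodings.** In the *table encoding*, group elements are one-hot. The functions $a,b,c$ are arbitrary, and $L$ is the CE of a softmax over $k\in G$.

In the *token encoding*, the network reads the one-hot codes of $g(1),\dots,g(n)$ and $h(1),\dots,h(n)$. We take $a(g)=\sqrt d\,\langle A,P_g\rangle$, where $A$ has zero row and column sums, so that $\|a\|=\|A\|_F$. Matrices $B,C$ define $b,c$ in the same way. Then $z_k=\langle Z,P_k\rangle$, where $Z$ is (2) with $\sqrt d\,C_m$ in place of $c_m(k)$. Column $j$ of $Z$ holds the logits for $gh(j)$, and $L$ is the sum of the $n$ columnwise CEs.

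**Activations.** Call $\sigma$ *admissible* if it is real analytic on $\mathbb R$, $\sigma''(0)\ne0$, and $\sigma'''(0),\sigma''''(0)$ are not both zero. Changing the signs of $\sigma$ and $c$, we assume $\sigma''(0)>0$. The activation has *cubic type* if $\sigma'''(0)\neq0$, and then we put $\nu=1$. Otherwise it has *quartic type*, and $\nu=2$. GELU, SiLU and softplus have quartic type with $\sigma''''(0)<0$. Softplus with a fixed nonzero bias has cubic type.

**The leading flow.** Write $\bar c=c-\mathbb Ec$. In both encodings,

$$L=L|_{s=0}-\frac{s\,\sigma''(0)\varepsilon^2}{M}\sum_mF_\varepsilon(\theta_m)+O(s^2),\qquad F_\varepsilon=\frac{\mathbb E\,\bar c(gh)\,\sigma(\varepsilon(a(g)+b(h)))}{\sigma''(0)\,\varepsilon^2}. \tag{3}$$

The *leading flow* is gradient ascent of $F_\varepsilon$, separately for each neuron. The product $gh$ is independent of $g$ alone and of $h$ alone, so terms involving only one input vanish. Hence

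$$F_\varepsilon=f+\varepsilon^\nu R_\varepsilon,\qquad f=\mathbb E\,\bar c\,a\,b,\qquad R_\varepsilon=\mathbb E\,\bar c\,(a+b)^{\nu+2}\varrho(\varepsilon(a+b)), \tag{4}$$

where $\varrho$ is analytic and $\varrho(0)$ has the sign of $\sigma^{(\nu+2)}(0)$.

The metric, the initialization law and $F_\varepsilon$ are invariant under the action of $(g_1,g_2,g_3)\in G^3$ given by

$$(a,b,c)\longmapsto\big(a(g_1^{-1}\,\cdot\,g_2),\ b(g_2^{-1}\,\cdot\,g_3),\ c(g_1^{-1}\,\cdot\,g_3)\big). \tag{5}$$

Let $K$ be the set of states (1) with all three constants equal to $\sqrt d$. It is the quotient of $\mathbb S\times\mathbb S\times\mathbb S$ by the common sign. On $K$, the action (5) permutes the entries of $q$, $p$ and $r$ independently.

**Known ingredients.** A *second-order point* is a critical point with negative semidefinite Hessian. We use two facts.

* **(F1)** On a compact analytic Riemannian manifold, every ascent trajectory of an analytic function converges (Łojasiewicz, 1984). Almost every trajectory converges to a second-order point (Bah et al., 2022, arXiv v5, Theorem 28).
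* **(F2)** For any finite group in the table encoding, almost every ascent trajectory of $f$ converges to an aligned rank-one state in one nontrivial real representation. The aligned states of each representation form a Morse–Bott manifold of maxima, meaning that the Hessian is negative definite in the normal directions (Anonymous, 2026, Proposition 4.1 and Appendix C.8). For the standard representation this manifold is $K$.

Call a neuron *standard* if ascent of $f$ from its initialization converges to $K$. In the table encoding this has positive probability, because $K$ attracts a neighborhood. In the token encoding it has probability one, by (F1) and Lemma D.1. In both cases the limit is uniform on $K$. Indeed, independent orthogonal transformations of $q,p,r$ extend to isometries that preserve $f$ (Anonymous, 2026, Proposition F.6).

**Definition 2.1** (Coset neurons). A neuron is a *coset neuron* if $a,b,c$ are nonconstant and there are nonempty proper subsets $I,J\subset[n]$ such that

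* $a(g)$ depends only on the set $g^{-1}(I)$;
* $b(h)$ depends only on the set $h(J)$;
* $c(k)$ depends only on the number $|k(J)\cap I|$.

Let $H_I$ be the setwise stabilizer of $I$. The conditions say that $a$ is constant on the cosets $H_Ig$, that $b$ is constant on $hH_J$, and that $c$ is constant on $H_IkH_J$. The two input cosets determine the double coset of the product, since $|gh(J)\cap I|=|h(J)\cap g^{-1}(I)|$.

## 3 When training ends on cosets

**Theorem 3.1** (Every second-order point is a coset neuron). *There are an absolute constant $N_0$ and, for each admissible $\sigma$, a constant $\varepsilon_\sigma>0$ with the following property. Use the token encoding, let $n\ge5$ be odd, and let $0<\varepsilon\le\varepsilon_\sigma n^{-N_0}$. Then every second-order point of $F_\varepsilon$ is a coset neuron. In particular, the leading flow converges to a coset neuron from almost every initialization.*

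For even $n$, the vectors with entries $\pm n^{-1/2}$ can create saddles at which the slow potential has zero Hessian. A dynamical argument shows that the slow flow avoids them.

**Theorem 3.2** (Cosets from random initialization). *Fix $n\ge5$, either encoding, and an admissible $\sigma$. Conditionally on a neuron being standard, the probability that its leading flow converges to a coset neuron tends to one as $\varepsilon\downarrow0$.*

The activation also determines which cosets appear.

**Theorem 3.3** (Which cosets). *In the setting of Theorem 3.2, each of the following holds with conditional probability tending to one.*

*(i) Suppose $\sigma$ has cubic type. There are points $i,x,j$ such that, at the endpoint, $a(g)$ depends only on whether $g(x)=i$, $b(h)$ only on whether $h(j)=x$, and $c(k)$ only on whether $k(j)=i$. The triple is uniformly distributed on $[n]^3$.*

*(ii) Suppose $\sigma$ has quartic type and $\sigma''''(0)<0$. The endpoint satisfies one of the following.*

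* *(a) $I=\{i\}$ and $J=\{j\}$. For some set $X$ with $n/3\le|X|\le2n/3$, $a(g)$ depends only on whether $g^{-1}(i)\in X$, and $b(h)$ only on whether $h(j)\in X$.*
* *(b) Both $|I|$ and $|J|$ lie strictly between $n/13$ and $12n/13$.*

*In (ii), the probability of (a) stays bounded away from zero as $\varepsilon\downarrow0$. So does the probability that $|I|=|J|=\lfloor n/2\rfloor$.*

In (i), each neuron becomes one term of the schoolbook product $(P_{gh})_{ij}=\sum_x(P_g)_{ix}(P_h)_{xj}$. In (ii)(a), the subgroups are two point stabilizers and the output tests one shared coset. This is the coset pattern of the conjugate-subgroup circuit of Stander et al. (2024).

**The slow potential.** Put $\pi_j(p)=\sum_xp_x^j$ and

$$\tau_p=\sqrt{\tfrac n{n-2}}\,\pi_3(p),\qquad v_p=\tfrac n{n-2}\big(\pi_4(p)-\tfrac1n\big),\qquad u_p=v_p-\bar v,\qquad\bar v=\tfrac2{n+1}.$$

Up to an additive constant and a positive factor, $R_0$ restricts on $K$ to $\varrho(0)U_3$ for cubic type and to $\varrho(0)U_4$ for quartic type, where

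$$U_3=\tau_p(\tau_q+\tau_r),\qquad U_4=\kappa\,u_p(u_q+u_r)+\tfrac32\,v_p\tau_q\tau_r,\qquad\kappa=\tfrac{(n-2)(n+1)}{n(n-3)}. \tag{6}$$

Appendix A derives these formulas. Appendix B eliminates the normal directions, leaving a permutation-invariant function close to (6). Appendix C shows that its second-order points have two-valued $q$, unless the coefficients of $\pi_3(q)$ and $\pi_4(q)$ both nearly vanish. Appendices D and E exclude that alternative.

**Scope.** Theorem 3.3(i) holds for every 3-transitive action on at least five points, in the table encoding. The positive-probability statements in (ii) hold if the action is also transitive on four-element sets (Remark E.3). This includes $S_5$ acting on six points, with point stabilizer $F_{20}$. Thus GELU on the multiplication table of $S_5$ produces exact $S_4$-coset neurons and exact $F_{20}$-coset neurons with positive probability at small scale. Stander et al. observed both subgroups with ReLU.

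## 4 From the leading flow to exact cross entropy

Exact CE couples the neurons through the softmax. A small output scale makes this coupling weak. With tokens and infinite width, symmetry reduces it to a common change of time at every output scale.

**Theorem 4.1** (Exact-CE endpoints and correct composition). *Let $\sigma$ be admissible and $n\ge5$.*

*(i) Fix either encoding, a finite width and $\eta>0$. For every sufficiently small $\varepsilon$, every $\rho>0$, and then every sufficiently small $s$, gradient flow of $L$ converges. With probability at least $1-\eta$, every standard neuron ends within distance $\rho$ of a coset neuron. Under the hypotheses of Theorem 3.1, the probability is one.*

*(ii) Use the token encoding, with $0<\varepsilon\le\varepsilon_\sigma n^{-N_0}$ and any $s>0$. In the infinite-width limit, each neuron has the same endpoint as under the leading flow. The logits converge to $Z=\zeta\,QP_{gh}$ with $\zeta\ge s\,\sigma''(0)\varepsilon^2/(2n^{3/2})$. The loss per token converges to $\log(1+de^{-\zeta})$.*

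*(iii) In the same encoding and range of $\varepsilon$, let $M\ge M_\sigma\,\varepsilon^{-4}n^5\log n$, where $M_\sigma$ depends only on $\sigma$. With probability at least $1-n^{-n}$, the network formed by the leading endpoints predicts every token of every product correctly.*

For odd $n$, take $\varepsilon=\varepsilon_\sigma n^{-N_0}$. Part (iii) then gives a correct network of polynomial size in which every neuron is a coset neuron. In part (ii), a large $s$ makes the limiting loss arbitrarily small without changing any neuron's endpoint.

## 5 Does the square ever produce cosets?

The leading flow of the square leaves a standard neuron at a uniform point of $K$. The loss has a next term of its own, however, and that term is quartic in the inputs. Up to rescaling, the following theorem in the table encoding concerns the exact model of Anonymous (2026).

**Theorem 5.1** (Cosets from cross entropy alone). *Let $\sigma(t)=t^2$, $\varepsilon=1$, $M=1$ and $n\ge5$, in either encoding. Conditionally on the neuron being standard, the probability that gradient flow of exact CE converges to a coset neuron tends to one as $s\downarrow0$.*

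The long-time limit and the small-scale limit therefore do not commute. Both orders give the same representation. Taking $s\downarrow0$ first gives a neuron with no coset structure, while taking the time to infinity first gives a coset neuron.

## 6 Related work

**Representations and cosets.** For quadratic networks, Morwani et al. (2024) derive irreducible representations from margin maximization, and Marchetti et al. (2026) describe the order in which they are acquired. He et al. (2026) prove convergence to aligned states. The closest work is Anonymous (2026). We use its Morse–Bott geometry and uniform endpoint law, and Theorem 5.1 uses the first CE correction that it computes. The coset phenomenon and its vector form are empirical findings of Stander et al. (2024) and Wu et al. (2025).

**Slow motion and symmetry.** Reduction to a slow manifold is classical (Fenichel, 1979), and Li et al. (2022) use it for drift along manifolds of minimizers. Ingrosso and Goldt (2022) link higher moments to localized weights. Large stabilizers at critical points are a theme of Michel (1980) and, for student–teacher networks, of Arjevani and Field (2019). The half-degree principle places global extrema of symmetric quartics at two-valued vectors (Timofte, 2003; Riener, 2012). Lemma C.1 is a second-order version that survives smooth perturbation. Its proof uses the divided-difference operators of Bernstein et al. (1973).

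## 7 Limitations

*Model and regime.* The results assume normalized neurons, full-batch gradient flow and, apart from Theorem 5.1, a small input scale. They do not cover ReLU, the activation used in the cited experiments. We prove no bound on training time and report no experiments.

*The classification.* In the table encoding, we treat the standard representation and the actions of Remark E.3. Other higher-dimensional representations remain open. The threshold for coset formation is quantitative only for tokens and odd $n$.

*Exact CE.* At finite width greater than one, we prove closeness to coset neurons and not exact invariance. Polynomial width is proved for the leading endpoints.

## 8 Conclusion

At small input scale, a standard neuron forms in two stages. The quadratic term of the activation selects a representation and a rank-one state inside it. The next term then moves that state to a point fixed by large subgroups. In this regime, the representation description and the coset description are successive stages of one trajectory.

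## A The slow potential

**Lemma A.1.** *Put $U_{\rm sq}=u_p(u_q+u_r)$. On $K$,*

$$\mathbb E\,c(a+b)^3=3U_3,\qquad\mathbb E\,c(a+b)^4=\text{const}+4\sqrt d\,U_4,\qquad\mathbb E(a+b)^4=\text{const}+d\kappa\,U_{\rm sq}.$$

*Proof.* For $x,y\in V$ write $[x,y](g)=x^\top P_gy$. Schur orthogonality reads $\mathbb E[x,y][x',y']=\langle x,x'\rangle\langle y,y'\rangle/d$. It gives

$$\mathbb E_h\,c(gh)b(h)=a(g)/\sqrt d,\qquad\mathbb E_g\,c(gh)a(g)=b(h)/\sqrt d .$$

Therefore

$$\mathbb E\,c(a+b)^3=\tfrac3{\sqrt d}(\mathbb Ea^3+\mathbb Eb^3),\qquad\mathbb E\,c(a+b)^4=\tfrac4{\sqrt d}(\mathbb Ea^4+\mathbb Eb^4)+6\,\mathbb E\,ca^2b^2 .$$

Also $\mathbb E(a+b)^4=\mathbb Ea^4+\mathbb Eb^4+6$.

We have $a(g)^2=d\,\langle qq^\top,P_g\,pp^\top P_g^\top\rangle$. The module $\mathrm{Sym}^2V$ is a sum of three inequivalent irreducibles: the trivial one, $V$, and one of dimension $D=n(n-3)/2$. The copy of $V$ is the image of the isometry $x\mapsto\sqrt{n/(n-2)}\,Q\,\mathrm{diag}(x)\,Q$. The $V$-component of $pp^\top$ is therefore

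$$\hat p=\sqrt{\tfrac n{n-2}}\;Q\,(p_x^2)_x,\qquad\text{with }\langle p,\hat p\rangle=\tau_p\text{ and }|\hat p|^2=v_p .$$

The other two components have squared norms $1/d$ and $v_*-v_p$, where $v_*=1-1/d$. The standard component of $a^2$ is $d\,[\hat q,\hat p]$. Schur orthogonality now gives

$$\mathbb Ea^3=\sqrt d\,\tau_q\tau_p,\qquad\mathbb E\,ca^2b^2=\sqrt d\,\tau_qv_p\tau_r,$$

$$\mathbb Ea^4=1+d\,v_qv_p+\tfrac{d^2}D(v_*-v_q)(v_*-v_p)=\text{const}+d\kappa\,u_qu_p .$$

The last step uses $\kappa=1+d/D$ and $\bar v=dv_*/(d+D)$. The formulas for $b$ are the same with $r$ in place of $q$. □

We also record that $\kappa(v_*-\bar v)=v_*$. A *spike* is a two-valued vector in which one value occurs only once.

Consider a critical point $p$ of $\alpha\pi_4+\beta\pi_3$ on $\mathbb S$. By Lagrange multipliers, its entries are roots of a polynomial $\varphi$, and the Hessian is a diagonal form:

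$$\varphi(t)=4\alpha t^3+3\beta t^2-\lambda_1t-\lambda_0,\qquad\mathrm{Hess}(\xi,\xi)=\sum_x\varphi'(p_x)\,\xi_x^2 . \tag{7}$$

At a two-valued point, the tangent vectors are those that sum to zero on each of the two blocks. Such a point is critical for every smooth symmetric function, because its stabilizer fixes no nonzero tangent vector.

**Lemma A.2.**

*(a) On $\mathbb S$, $\Delta\tau=-3n\,\tau$ and $\Delta u=-4(n+1)u$.*

*(b) $|\nabla\tau|^2=9(v-\tau^2)$. The critical points of $\tau$ are the two-valued vectors. They are nondegenerate, and only the spikes have semidefinite Hessian. With block sizes $l$ and $n-l$,*

$$v=\tau^2=\frac{(n-2l)^2}{(n-2)\,l(n-l)} . \tag{8}$$

*(c) Neither $\phi=\tau$ nor $\phi=u$ has a critical point with zero Hessian. A critical point with $\mathrm{Hess}\,\phi\le0$ has $\phi>0$, and one with $\mathrm{Hess}\,\phi\ge0$ has $\phi<0$.*

*Proof.* (a) There are no invariant spherical harmonics of degree one or two. So $\tau$ is a harmonic of degree three, and $v$ minus its mean is a harmonic of degree four. The traceless part of $pp^\top$ has squared norm $v_*$. For uniform $p$, it is isotropic in a space of dimension $d+D$. Hence the mean of $v$ is $\bar v$.

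(b) We have $\nabla\tau=3(\hat p-\tau_pp)$. It vanishes exactly when $p_x^2$ is an affine function of $p_x$, that is, when $p$ is two-valued. The two values are $\sqrt{(n-l)/(nl)}$ and $-\sqrt{l/(n(n-l))}$. Their sum is $\pi_3(p)$, which gives (8). Here $\varphi$ is quadratic, so $\varphi'$ has opposite nonzero signs at the two values. The Hessian claims follow from (7).

(c) Only $u$ needs an argument. Its critical points have at most three values, so some value $t$ is repeated. A zero Hessian makes $t$ a multiple root of $\varphi$. The roots sum to zero, so the remaining root is $-2t$, and $t\ne0$. That root is simple, so it occurs at most once in $p$. Then $\sum p_x$ is $nt$ or $(n-3)t$, which is not zero. The sign statements follow by taking the trace of the Hessian and using (a). □

## B Reduction to the aligned manifold

Let $F_\varepsilon=f+\varepsilon^\nu R_\varepsilon$, where $R$ is analytic in $(\varepsilon,\theta)$ and invariant under (5). Let $\bar R$ be the mean of $R_0$ over $K$, and put

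$$U=R_0|_K-\bar R,\qquad h_\varepsilon=\varepsilon^{-\nu}(F_\varepsilon-f|_K)-\bar R .$$

The functions $U_3$, $U_4$ and $U_{\rm sq}$ have mean zero. In each application, $U$ is therefore a nonzero multiple of one of them. Fix a small tube $\mathcal T$ around $K$. Use normal coordinates $(y,w)$, with $y\in K$ and $w$ normal to $K$ at $y$.

**Lemma B.1.**

*(a) For small $\varepsilon$, each fiber contains a unique fiberwise critical point $w_\varepsilon(y)$, and it maximizes $F_\varepsilon$ on that fiber. The function $\Psi_\varepsilon(y)=h_\varepsilon(y,w_\varepsilon(y))$ is $G^3$-invariant and equals $U+O(\varepsilon)$ in every $C^j$ norm. If $(y,w)$ is a critical point of $F_\varepsilon$, then $y$ is critical for $\Psi_\varepsilon$, and the stabilizer of $y$ fixes $(y,w)$. If $(y,w)$ is a second-order point, so is $y$.*

*(b) Suppose ascent of $f$ from $\theta_0$ converges to $y_0\in K$. Let $y(T)$ be the ascent trajectory of $U$ from $y_0$, and let $\theta_\varepsilon(t)$ be that of $F_\varepsilon$ from $\theta_0$. For each $T>0$, as $\varepsilon\downarrow0$,*

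$$\theta_\varepsilon(T/\varepsilon^\nu)\to y(T),\qquad h_\varepsilon\big(\theta_\varepsilon(T/\varepsilon^\nu)\big)\to U(y(T)).$$

*Proof.* (a) By the Morse–Bott property, $F_\varepsilon$ is uniformly strictly concave on the fibers. The implicit function theorem gives $w_\varepsilon=O(\varepsilon^\nu)$, together with all its $y$-derivatives. Since $f-f|_K$ vanishes to second order in $w$, we obtain $\Psi_\varepsilon=U+O(\varepsilon)$. Uniqueness makes the section $w_\varepsilon$ equivariant. Every critical point of $F_\varepsilon$ in $\mathcal T$ lies on this section. There, the Hessian of $\Psi_\varepsilon$ is the pullback of the Hessian of $h_\varepsilon$.

(b) Along $K$, the Hessian of $f$ maps normal vectors to normal vectors. The flow in $\mathcal T$ therefore satisfies, for some $\mu>0$,

$$\tfrac{\mathrm d}{\mathrm dt}|w|\le-\mu|w|+O(\varepsilon^\nu),\qquad\dot y=\varepsilon^\nu\,\mathrm{grad}\,U(y)+O\big(|w|^2+\varepsilon^\nu|w|+\varepsilon^{\nu+1}\big).$$

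Fix a small $\delta>0$. There is a time $t_0$ such that $\theta_\varepsilon(t_0)$ is within $\delta$ of $y_0$ for all small $\varepsilon$. From then on, $|w|\le\delta e^{-\mu(t-t_0)}+O(\varepsilon^\nu)$. The error in $\dot y$ integrates to $O_T(\delta^2+\varepsilon)$ by time $T/\varepsilon^\nu$. Gronwall's inequality in the slow time puts the $y$-coordinate within $O_T(\delta)+o(1)$ of $y(T)$. Let $\varepsilon\downarrow0$ and then $\delta\downarrow0$. At time $T/\varepsilon^\nu$ we have $|w|=O(\varepsilon^\nu)$, which gives the second limit. □

## C Two-value rigidity

Derivatives are measured in operator norm, so the constants of this appendix do not depend on $n$.

**Lemma C.1.** *Let $\Psi=U+\mathcal E$ be smooth on $\mathbb S\times\mathbb S\times\mathbb S$. Suppose $U=\alpha\pi_4(q)+\beta\pi_3(q)+U_0$, where $\alpha,\beta,U_0$ are functions of $(p,r)$. Suppose $\mathcal E$ is invariant under permutations of the entries of $q$. Put*

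$$\eta=\|\mathcal E\|_{C^6}+\big(\|\Psi\|_{C^2}\|\mathcal E\|_{C^6}\big)^{1/2}.$$

*If $q$ takes at least three values at a second-order point of $\Psi$, then at that point, for some real number $e$,*

$$|\alpha|+|\beta|+|4e\,\nabla\alpha+3\nabla\beta|=O(\eta).$$

*The same statement holds with $p$ or $r$ in the role of $q$.*

*Proof.* Relabel so that $q_1>q_2>q_3$, with $q_1$ the largest entry and $q_3$ the smallest. Put $e=q_1+q_2+q_3$. Where these three entries are distinct, define the vector field

$$\mathcal D=\sum_{i=1}^3\frac{1}{\prod_{j\le3,\,j\ne i}(q_i-q_j)}\,\frac\partial{\partial q_i}.$$

It takes the second divided difference of the partial derivatives. Hence

$$\mathcal D\pi_1=\mathcal D\pi_2=\mathcal De=0,\qquad\mathcal D\pi_3=3,\qquad\mathcal D\pi_4=4e .$$

So $\mathcal D$ is tangent to $\mathbb S$, $\mathcal DU=4\alpha e+3\beta$, and $\mathcal D^2U=0$.

*The remainder.* The coefficients of $\mathcal D$ are unbounded, but its action on symmetric functions is bounded. Extend $\mathcal E$ to $q\in\mathbb R^n$ as $\chi(|Qq|)\,\mathcal E(Qq/|Qq|,p,r)$. Here $\chi$ is a fixed smooth cutoff supported in $[\frac12,2]$, with $\chi(1)=1$. Let $q^{ij}$ be $q$ with entries $i$ and $j$ exchanged. For a smooth function $\Theta$, put

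$$\delta_{ij}\Theta(q)=\frac{\Theta(q)-\Theta(q^{ij})}{q_i-q_j}=\int_0^1(\partial_i\Theta-\partial_j\Theta)\big(tq+(1-t)q^{ij}\big)\,\mathrm dt .$$

This operator is bounded from $C^{k}$ to $C^{k-1}$, including derivatives in $(p,r)$. If $\Theta$ is symmetric in $q_1,q_2,q_3$, then $\mathcal D\Theta=\delta_{23}\delta_{12}\partial_1\Theta$, and $\mathcal D\Theta$ has the same symmetry. Applying this twice gives

$$\|\mathcal D\mathcal E\|_{C^3}+\|\mathcal D^2\mathcal E\|_{C^0}=O(\|\mathcal E\|_{C^6}).$$

*The second-order condition.* At the given point, $\mathcal D\Psi=0$. The Hessian $H$ satisfies $H(\xi,\mathcal D)=\xi(\mathcal D\Psi)$ for every tangent vector $\xi$. In particular, $H(\mathcal D,\mathcal D)=\mathcal D^2\mathcal E$. Since $H$ is semidefinite, Cauchy–Schwarz gives

$$|\xi(\mathcal D\Psi)|^2\le|H(\xi,\xi)|\,|\mathcal D^2\mathcal E|=O(\eta^2)\,|\xi|^2 .$$

Thus $4\alpha e+3\beta$ and its full gradient are both $O(\eta)$.

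The $(p,r)$-part of that gradient is $4e\nabla\alpha+3\nabla\beta$. Its $q$-part is $4\alpha\xi$, where $\xi=\mathbf 1_{\{1,2,3\}}-\mu_0\mathbf 1-\mu_1q$ is the tangential projection of $\mathbf 1_{\{1,2,3\}}$. Comparing entries 1 and 3 gives $|\mu_1|(q_1-q_3)\le2|\xi|$. Comparing entries 1 and 4 then gives

$$1\le|\mu_1|(q_1-q_4)+2|\xi|\le4|\xi| .$$

So $\alpha=O(\eta)$. Since $|e|\le\sqrt3$, also $\beta=O(\eta)$. □

## D The landscape at polynomial scale

This appendix uses the token encoding. Second-order points do not depend on the metric, so we use the Euclidean one. View $A,B,C$ as operators on $V$. Then $\sqrt d\,f=f_0:=\mathrm{tr}(C^\top AB)$.

Write $x\lesssim y$ when $x\le C_\sigma n^{N}y$ with $N$ absolute. Write $x\approx y$ when $|x-y|\lesssim\varepsilon$. We assume $\varepsilon\le\varepsilon_\sigma n^{-N_0}$, with $\varepsilon_\sigma$ and $N_0$ chosen to absorb the finitely many such bounds below. Since $|a(g)|\le d\,\|A\|_F$, formula (4) shows that all derivatives of $R_\varepsilon$ of order at most ten are $\lesssim1$.

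**Lemma D.1.** *For every $n\ge5$, each second-order point of $F_\varepsilon$ is at distance $\lesssim\sqrt\varepsilon$ from $K$. This includes $\varepsilon=0$.*

*Proof.* At such a point $\theta$, the gradient of $f_0$ and the top eigenvalue of its Hessian are $\lesssim\varepsilon$. With $t=f_0(\theta)$, the first-order conditions read

$$CB^\top\approx tA,\qquad A^\top C\approx tB,\qquad AB\approx tC .$$

For fixed $C$, the function $f_0$ is a quadratic form in $(A,B)$, whose Euclidean Hessian has top eigenvalue $\|C\|_{\rm op}\ge d^{-1/2}$. The first- and second-order conditions in $(A,B)$ give $\|C\|_{\rm op}-t\lesssim\varepsilon$. So $t\ge\frac12d^{-1/2}$, and we may divide by $t$.

It follows that $A^\top A\approx BB^\top$, that $\|A\|_F\approx\|B\|_F\approx1$, and that $AA^\top A\approx t^2A$. The top singular value of $A$ is at least $\frac12d^{-1/2}$, so it is $\approx t$. Let $q,p$ be its left and right singular vectors, and put $r=B^\top p/|B^\top p|$. Then

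$$B^\top p\approx tr,\qquad Br\approx tp,\qquad Cr\approx tq,\qquad C^\top q\approx tr .$$

Let $\theta^*=(qp^\top,pr^\top,qr^\top)\in K$ and $\xi=\theta^*-t\theta$. Up to an error $\lesssim\varepsilon$, the vector $\xi$ is tangent. The constrained Hessian of $f_0$ in this direction is

$$2\big[f_0(\xi_A,\xi_B,C)+f_0(\xi_A,B,\xi_C)+f_0(A,\xi_B,\xi_C)\big]-t|\xi|^2\approx6t(1-t^2)-3t(1-t^2).$$

Hence $1-t^2\lesssim\varepsilon$. Finally, $|\theta-\theta^*|^2\approx6(1-t)\lesssim\varepsilon$. □

*Proof of Theorem 3.1.* We first make Lemma B.1(a) quantitative. Choose bases in which a given point of $K$ is $A=B=C=e_1e_1^\top$. On a tangent vector $(X,Y,W)$, the Hessian of $f_0$ is

$$-4X_{11}^2-\sum_{i>1}\big[(X_{1i}-Y_{i1})^2+(X_{i1}-W_{i1})^2+(Y_{1i}-W_{1i})^2\big]-\sum_{i,j>1}\big(X_{ij}^2+Y_{ij}^2+W_{ij}^2\big);$$

compare Anonymous (2026, equation (76)). Its nonzero eigenvalues are $-1$ and $-2$.

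The trilinear form $f_0$ has norm one. The quadratic parametrization of $K$ multiplies tangent lengths by $\sqrt2$. So $f_0$, the normal projections of $K$ and the exponential map have derivatives of each fixed order bounded independently of $n$. Fiberwise concavity therefore holds on normal discs of an absolute radius. Differentiating the equation $\partial_wF_\varepsilon=0$ up to six times gives $\|w_\varepsilon\|_{C^6}\lesssim\varepsilon^\nu$. Consequently

$$\|\Psi_\varepsilon-U\|_{C^6}\lesssim\varepsilon,\qquad\|\Psi_\varepsilon\|_{C^2}\lesssim1 .$$

By Lemma D.1, a second-order point of $F_\varepsilon$ lies in one of these discs. It therefore lies over a second-order point $(q,p,r)$ of $\Psi_\varepsilon$. Suppose $q$ takes at least three values. Lemma C.1 applies with $\eta\lesssim\sqrt\varepsilon$.

* For cubic type, $\alpha=0$ and $\beta\propto\tau_p$. So $|\tau_p|+|\nabla\tau_p|\lesssim\sqrt\varepsilon$. Lemma A.2(b) gives $v_p\lesssim\varepsilon$.
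* For quartic type, $\alpha\propto u_p$ and $\beta\propto v_p\tau_r$. The bound on $\alpha$ gives $v_p\ge\bar v/2$. Since $\alpha$ does not depend on $r$, we get $|\tau_r|+|\nabla\tau_r|\lesssim\sqrt\varepsilon$. So $v_r\lesssim\varepsilon$.

The proportionality constants here are bounded below in terms of $\sigma$ alone.

Lemma C.1 with $\Psi=-v_q$ and $\mathcal E=0$ shows that $v$ is minimized at a two-valued vector. For odd $n$, formula (8) then gives $v\ge4/n^3$ on all of $\mathbb S$. This contradicts both cases.

So $q$ is two-valued, and by symmetry so is $r$. Let $I$ and $J$ be blocks of $q$ and $r$. By Lemma B.1(a), the point is fixed by $H_I\times1\times H_J$. Its three functions are nonconstant, because it is near $K$. It is therefore a coset neuron. Convergence from almost every initialization follows from (F1). □

## E The slow flow and its endpoints

The metric induced on $K$ is a product of round metrics, with equal weights on $q$ and $r$.

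**Lemma E.1.** *Let $U$ be a nonzero multiple of $U_3$, $U_4$ or $U_{\rm sq}$. Almost every ascent trajectory of $U$ on $K$ converges to a point where $U>0$.*

*Proof.* Let $\phi=\tau$ for $U_3$, and $\phi=u$ otherwise. The velocity of $p$ is a scalar multiple of $\nabla\phi(p)$. So $p$ stays on one gradient line of $\phi$.

For almost every initial $p$, this line contains no critical point. By (F1) and Lemma A.2(c), it almost surely has $\phi<0$ at its lower end and $\phi>0$ at its upper end. Hence the limit of the trajectory almost surely is a second-order point of $U$ and satisfies

$$\phi_p=0\ \Longrightarrow\ \nabla\phi_p\ne0 . \tag{9}$$

*The case $U=\pm\phi_p(\phi_q+\phi_r)$.* Here $U$ is a Laplace eigenfunction. So $U\ge0$ at the limit, and $U=0$ forces the Hessian to vanish. Suppose this happens. The diagonal blocks and Lemma A.2(c) give $\phi_p=0$ and $\phi_q+\phi_r=0$. The mixed blocks and (9) give $\nabla\phi_q=\nabla\phi_r=0$.

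But $q$ and $r$ move along their own gradient lines with a common time parameter. That parameter must then tend to $+\infty$ or to $-\infty$. So $\phi_q$ and $\phi_r$ almost surely have the same strict sign, a contradiction.

*The case $U=\varsigma U_4$, with $\varsigma=\pm1$.* Put

$$\gamma=\kappa(u_q+u_r)+\tfrac32\tau_q\tau_r,\qquad Y=\tfrac32\varsigma\,v_p\tau_q\tau_r ,$$

so that $U_4=\gamma u_p+\frac32\bar v\tau_q\tau_r$. Lemma A.2(a) gives two identities:

$$U=-\frac{\Delta_pU}{4(n+1)}+\tfrac32\varsigma\,\bar v\,\tau_q\tau_r,\qquad4(n+1)U=-(\Delta_q+\Delta_r)U-(2n-4)Y .$$

At a second-order point, all three Laplacians are nonpositive. If $Y>0$, the first identity gives $U>0$, because $v_p\ge0$. If $Y\le0$, the second gives $U\ge0$.

Suppose $U=0$. Then $Y=0$, and the $qq$ and $rr$ blocks of the Hessian have zero trace. By semidefiniteness, every block involving $q$ or $r$ vanishes. Exchanging $q$ and $r$ if necessary, assume $v_p\tau_r=0$.

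1. The dependence on $q$ is $\varsigma\kappa\,u_pu_q$. Lemma A.2(c) forces $u_p=0$. Hence $v_p=\bar v$ and $\tau_r=0$.
2. The dependence on $r$ is now $\frac32\varsigma\,\bar v\tau_q\tau_r$. Lemma A.2(c) forces $\tau_q=0$.
3. The $qr$ block gives $\nabla\tau_q=0$ or $\nabla\tau_r=0$. By symmetry, assume the latter. Then $v_r=0$, so $n$ is even by (8).
4. By (9), $\nabla u_p\ne0$. Criticality in $p$ gives $\gamma=0$, that is, $v_q=2\bar v$. The $pq$ block gives $\nabla u_q=0$.

Thus $q$ is critical for $\pi_4$ and has $\pi_3(q)=0$. Its entries satisfy $q_x^3=\pi_4(q)\,q_x$, so the size of its support is $1/\pi_4(q)$. From $v_q=2\bar v$, this size equals $n(n+1)/(5n-7)$. Since

$$25\,n(n+1)=(5n-7)(5n+12)+84,$$

the number $5n-7$ must divide 84. For even $n\ge6$ it is odd and exceeds 21, which is impossible. □

For $\delta>0$, let $O_{\varepsilon,\delta}=\{\theta\in\mathcal T:h_\varepsilon(\theta)>\delta\}$. For small $\varepsilon$, its closure misses $\partial\mathcal T$, where $f<f|_K$. It is therefore forward invariant. The limit $y_0$ of a standard neuron is uniform on $K$. So Lemmas B.1(b) and E.1, together with Fatou's lemma, give

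$$\lim_{\delta\downarrow0}\ \liminf_{\varepsilon\downarrow0}\ \mathbb P\big[\text{the trajectory enters }O_{\varepsilon,\delta}\ \big|\ \text{standard}\big]=1 . \tag{10}$$

**Lemma E.2.** *Let $U$ be as in Lemma E.1, and fix $\delta>0$. For all small $\varepsilon$, every second-order point of $F_\varepsilon$ in $O_{\varepsilon,\delta}$ is a coset neuron.*

*Proof.* Take any sequence of such points with $\varepsilon\downarrow0$. Their projections $y_\varepsilon$ are second-order points of $\Psi_\varepsilon$. Along a subsequence, they converge to a second-order point $y^*$ of $U$ with $U(y^*)\ge\delta$. It suffices to prove the claim eventually along this subsequence.

For $U_3$, both $\tau_p$ and $\tau_q+\tau_r$ are nonzero at $y^*$. By Lemma A.2(b), all three vectors are spikes. The Hessian is block diagonal and nondegenerate. So $y_\varepsilon$ is the only critical point of $\Psi_\varepsilon$ near $y^*$, and it is fixed by the stabilizer of $y^*$.

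For $U_4$ and $U_{\rm sq}$, the coefficients of $\pi_4(q)$ and $\pi_3(q)$ cannot both vanish at $y^*$, since that would give $U(y^*)=0$. By Lemma C.1, $q_\varepsilon$ is two-valued for small $\varepsilon$. The same holds for $r_\varepsilon$.

In each case, Lemma B.1(a) transfers the symmetry to the neuron. □

*Proof of Theorem 3.2.* For each $\varepsilon$, the endpoint is almost surely a second-order point. Combine (10) with Lemma E.2. □

*Proof of Theorem 3.3.* (i) The proof of Lemma E.2 shows that the endpoint is fixed by a product of three point stabilizers, of points $i,x,j$. Two point stabilizers have exactly two double cosets. This gives the stated form. The triple is uniform by the symmetry (5).

(ii) Here $U$ is a positive multiple of $-U_4$. Take $y_\varepsilon\to y^*$ as above. There are finitely many two-valued vectors, so $q_\varepsilon$ and $r_\varepsilon$ eventually equal their limits.

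Suppose $\gamma>0$ at $y^*$. By Lemma C.1, $p_\varepsilon$ is two-valued as well, so it eventually equals its limit $p$. There $\mathrm{Hess}\,u\ge0$, so $u_p<0$ and $p$ is not a spike. Up to scale, its values are $n-l$ and $-l$, and the third root in (7) is $2l-n$. The Hessian condition says $-l\le2l-n\le n-l$. This is $n/3\le l\le2n/3$.

The coefficient of $\pi_4(q)$ in $U$ is now positive. A cubic with positive leading coefficient has nonpositive derivative at no more than one of its distinct roots. By (7), only one value of $q$ is repeated. So $q$ is a spike, and likewise $r$. This is case (a).

Suppose instead that $\gamma\le0$. Since $\kappa\ge1$ and $v=\tau^2$ at two-valued vectors,

$$\tfrac7{16}\tau_q^2\le\tau_q^2+\tau_r^2-\tfrac32|\tau_q\tau_r|\le2\bar v .$$

By (8), $|I|(n-|I|)>7n^2/92$. Hence $n/13<|I|<12n/13$, and the same holds for $J$. This is case (b).

*Positive probability.* Let $y^*$ be a nondegenerate local maximum of $U$. Choose a small ball around it that contains no other critical point. For $y_0$ in the open basin of $y^*$, Lemma B.1(b) brings the trajectory over this ball, with $h_\varepsilon$ above the values of $\Psi_\varepsilon$ on the boundary. Since $h_\varepsilon(y,w)\le\Psi_\varepsilon(y)$, the trajectory never crosses that boundary. It ends at the unique critical point over the ball, which is fixed by the stabilizer of $y^*$.

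It remains to exhibit two such maxima, that is, two nondegenerate local minima of $U_4$. The Hessian is block diagonal at two-valued triples. Let $o$ be a two-valued vector with $l=\lfloor n/2\rfloor$. By (7), $o$ is a nondegenerate minimum of $u$. Each spike is a nondegenerate maximum of $u$ and of $|\tau|$.

* Take $p=o$, a spike $q$, and $r=-q$. Then $\gamma=v_*/2>0$, $u_p<0$ and $\tau_q\tau_r<0$. All three blocks are positive definite.
* Take a spike $p$, $q=o$ and $r=-o$. Then $\gamma<0$, so the $p$-block is positive definite. The dependence on $q$ is a positive multiple of $\pi_4-\frac32t\,\pi_3$, where $t=\pi_3(o)$ is the sum of the two values of $o$. The third root in (7) is $t/8$, which lies strictly between those values. So the $q$-block is positive definite, and likewise the $r$-block. □

*Proof of Theorem 5.1.* Expanding the softmax gives $(L|_{s=0}-L)/(2s)=f+sR_s$, where $R$ is analytic and invariant under (5). In the table encoding, $R_0=-\frac14\|\bar c\|^2\,\mathbb E(a+b)^4$; compare Anonymous (2026, equation (80)). In the token encoding, $R_0=-\frac d{4n}\mathbb E(a+b)^4$. By Lemma A.1, $U$ is a negative multiple of $U_{\rm sq}$. Apply (F1), (10) and Lemma E.2, with $s$ in place of $\varepsilon$ and $\nu=1$. □

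*Remark* E.3 (Other actions). Let $G$ act 3-transitively on $n\ge5$ points, and use the table encoding. Define $K$ and standard neurons from this action. Moments of order at most three of the functions $[x,y]$ are the same as for $S_n$. So the cubic formula of Lemma A.1 is unchanged. So is the formula for $\mathbb E\,ca^2b^2$, which uses only the standard components of $a^2$ and $b^2$.

If $G$ is also transitive on four-element sets, it has the same invariant symmetric 4-tensors as $S_n$. Then $\mathbb Ea^4$ is unchanged as well. Theorem 3.3(i) and the positive-probability argument use nondegeneracy and do not use Lemma C.1. They therefore carry over, with the stabilizers taken in $G$.

## F Exact-CE proofs

*Proof of Theorem 4.1(i).* By (3), after a change of time, exact CE is ascent of

$$\Phi_s=\sum_mF_\varepsilon(\theta_m)+O(s),$$

where the error is measured in $C^2$ at fixed $\varepsilon$ and $M$. By (F1), the flow converges, almost surely to a second-order point of $\Phi_s$. By compactness, as $s\downarrow0$ these points accumulate only at tuples of second-order points of $F_\varepsilon$. Under the hypotheses of Theorem 3.1, this completes the proof.

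In general, use (10) and a union bound to choose $\delta$. For small $\varepsilon$, with probability at least $1-\eta/2$, the leading trajectories of all standard neurons enter $O_{\varepsilon,\delta}$. Take $\varepsilon$ small enough that Lemma E.2 also applies at level $\delta/2$.

Choose a regular value $\delta'\in(\delta/2,\delta)$ of $h_\varepsilon$. On the compact boundary of $O_{\varepsilon,\delta'}$, the gradient of $F_\varepsilon$ points strictly inward. For small $s$, so does each neuron's exact velocity, whatever the other neurons do.

By continuous dependence on a fixed finite horizon, with probability at least $1-\eta$ all standard neurons enter $O_{\varepsilon,\delta'}$ under exact CE. They then remain there. For small $s$, each ends within $\rho$ of a second-order point of $F_\varepsilon$ in $O_{\varepsilon,\delta/2}$. That point is a coset neuron. □

*Proof of (ii).* The flow $\dot\theta_m=-M\,\mathrm{grad}_mL$ is a Lipschitz mean-field system on a compact manifold. Its infinite-width limit has a unique solution, which the finite systems approach on bounded time intervals (Sznitman, 1991). We construct that solution.

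Let $N_\theta(g,h)=\sqrt d\,C\,\sigma(\varepsilon(a(g)+b(h)))$. Let $\bar N$ be its mean under a law that is invariant under (5). Taking $(g_1,g_2,g_3)=(g,1,h^{-1})$ shows that $\bar N(g,h)=P_g\,\bar N(1,1)\,P_h$. Taking $g_1=g_2=g_3$ shows that $\bar N(1,1)$ commutes with all permutation matrices. It has zero row sums, so it is a multiple of $Q$. Pairing with $P_{gh}$ identifies the multiple:

$$s\bar N(g,h)=\zeta\,QP_{gh},\qquad\zeta=\frac{s\,\sigma''(0)\varepsilon^2}{d}\;\mathbb E\,F_\varepsilon(\theta). \tag{11}$$

For these logits, the target minus the columnwise softmax is $\frac n{e^\zeta+d}\,QP_{gh}$. Each neuron's velocity is therefore

$$s\,\sigma''(0)\varepsilon^2\,\frac n{e^\zeta+d}\ \mathrm{grad}\,F_\varepsilon(\theta).$$

The scalar factor is common to all neurons and is bounded below by a positive constant. The leading flow preserves invariance of the law. So the leading flow, run at this speed, is the mean-field solution, and the endpoints coincide.

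By (F1) and Lemma D.1, $F_\varepsilon\ge\frac12d^{-1/2}$ at almost every endpoint. Formula (11) gives the bound on $\zeta$. In each column, the correct logit exceeds the other $d$ logits by $\zeta$, which gives the loss. □

*Proof of (iii).* The leading endpoints are independent, and their common law is invariant. By (11), in each column of $\bar N(g,h)$ the correct entry exceeds the others by at least $\sigma''(0)\varepsilon^2/(2d^{3/2})$. Each entry of $N_\theta$ is at most $\sqrt d\,\max_{|t|\le2}|\sigma(t)|$ in absolute value.

Apply Hoeffding's inequality to each of the $n^2$ entries and each of the $(n!)^2$ pairs. The probability that some empirical entry is off by half the gap is at most

$$2n^2(n!)^2\exp\big(-c_\sigma M\varepsilon^4/n^4\big),$$

where $c_\sigma>0$ depends only on $\sigma$. This is at most $n^{-n}$ when $M_\sigma$ is large enough. □
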